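\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{A Short Proof Of The Error Bound For Variable Selection By Multiple Hypotheses Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relevant variables of a Gaussian linear model $Y=X\beta+\epsilon$ can be selected by running Fisher tests along a list of the variables. For ordered variables, \citet{Rohart} deduced a non asymptotic error bound for this method from the power theorem of \citet{BHL}. We give a short self-contained proof of this bound, with the same hypotheses and the same constants. We multiply the Markov bounds for the two errors of a Fisher test, with parameters chosen so that the residual degrees of freedom cancel. No concentration inequality is needed. We also consider Rohart's two theorems for non-ordered variables. They are false for general designs. We prove corrected versions, which contain the original statements when the design is orthogonal.
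\end{abstract}

\section{Introduction}

A regression with many candidate variables raises the question of which ones enter the mean. One answer is to penalize the least squares criterion, as the Lasso does \citep{Tibshirani}. Another is to test: \citet{Bunea} select variables through a False Discovery Rate procedure, and \citet{Rohart} tests larger and larger models until one is accepted. Each step of the latter method is a multiple Fisher test of \citet{BHL}; see \citet{VV} for the analogue of this test in random design.

The first theorem of \citet{Rohart}, Theorem 2.1, bounds the probability of a wrong selection when the relevant variables come first. Its proof is a union bound followed by a citation of Theorem 1 of \citet{BHL}, which carries all the difficulty. That theorem is obtained by controlling separately the numerator and the denominator of a noncentral Fisher statistic, with the deviation inequalities of \citet{Birge}, and comparing the result with a sharp bound on the central Fisher quantile. We know of no other proof. In this approach the means of the two chi-square variables have to be cancelled by hand, because they can be much larger than the signal to be detected.

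This paper avoids that step by bounding the \emph{product} of the two error probabilities. The cancellation then becomes an algebraic identity, valid for every critical value. Since the type I error is known exactly, a division gives the type II error. The quantile has to be estimated only afterwards, to check that the resulting condition is weaker than Rohart's.

The tools are classical. Bounding the errors of a test by exponential moments goes back to \citet{Chernoff}. The Chernoff bound for the central Fisher law, which we rederive, is well known (see for instance \citealp[Theorem 21]{Chen}), and our Lemma \ref{quant} is a substitute for the quantile bound of \citet{BHL}. The contribution is the pairing of parameters in Lemma \ref{prod} and the proof that it makes possible.\\

The model is
\begin{equation}\label{model}
Y=\mu+\epsilon,\qquad \mu=X\beta,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),
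\end{equation}
where $X=(X_1,\dots,X_p)$ is deterministic and $X_1$ is a constant vector. The target is $J=\{j:\beta_j\ne0\}$, of cardinality $k_0\ge1$. Except in Section \ref{high}, $p<n$ and the columns of $X$ are linearly independent. The numbers $\alpha,\gamma\in\,]0,1[$ are fixed.

We write $\PP_\mu$ for the law of $Y$, $\Pi_V$ for the orthogonal projector onto $V$, and $\bar F_{D,N}$ for the tail function of the Fisher law. The norm $\|\cdot\|$ is Euclidean, so the conditions of \citet{Rohart}, written with $\|\cdot\|^2/n$, appear here multiplied by $n$. For $1\le k<p$ we set $\mathcal T_k=\{0,\dots,\lfloor\log_2(p-k)\rfloor\}$. When $k$ and $t\in\mathcal T_k$ are given,
\[
D=2^t,\qquad N=n-k-2^t,\qquad r=D/N .
\]
All our statements about \citet{Rohart} refer to the arXiv version dated April 2012.

Section \ref{ord} contains the main result, on ordered variables. Section \ref{nonord} deals with non-ordered variables. All proofs are in Appendix \ref{proofs}.

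\section{Ordered variable selection}\label{ord}

\subsection{The low-dimensional case}

Here $J=\{1,\dots,k_0\}$. Let $V_k=\spn(X_1,\dots,X_k)$, $S_{k,t}=V_{k+D}\cap V_k^\perp$ and $W_{k,t}=V_{k+D}^\perp$. The last two spaces are orthogonal, of dimensions $D$ and $N$. The hypothesis $H_k:\{\mu\in V_k\}$ is rejected if, for some $t\in\mathcal T_k$,
\begin{equation}\label{test}
\|\Pi_{S_{k,t}}Y\|^2>q_{k,t}\|\Pi_{W_{k,t}}Y\|^2,\qquad\text{where } q_{k,t}=r\,\bar F_{D,N}^{-1}(\alpha_{k,t}).
\end{equation}
Under $\PP_0$ the event \eqref{test} has probability $\alpha_{k,t}$. The levels $\alpha_{k,t}\in\,]0,1[$ follow one of two rules.
\begin{itemize}
\item[P1.] For each $k$, they all equal the $\alpha$-quantile under $\PP_0$ of the smallest p-value of the Fisher tests indexed by $\mathcal T_k$.
\item[P2.] For each $k$, $\sum_{t\in\mathcal T_k}\alpha_{k,t}\le\alpha$.
\end{itemize}
The estimator $\hat k$ is the first $k\ge1$ at which $H_k$ is accepted, and $\hat k=p$ if there is none.

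The next lemma is the core of the argument. Its condition does not involve $N$, and $q$ need not be a quantile.

\begin{lemma}\label{prod}
Let $S$ and $W$ be orthogonal subspaces of dimensions $D,N\ge1$, let $q,z>0$, and let $\Omega=\{\|\Pi_SY\|^2>q\|\Pi_WY\|^2\}$. If
\begin{equation}\label{sep}
\|\Pi_S\mu\|^2\ge\tfrac52\,q\,\|\Pi_W\mu\|^2+\sigma^2\Big[\sqrt{8(1+q)Dz}+\big(4+\tfrac{10}3q\big)z\Big],
\end{equation}
then $\PP_0(\Omega)\,\PP_\mu(\Omega^c)\le e^{-z}$.
\end{lemma}

The second lemma serves to compare \eqref{sep} with Rohart's condition.

\begin{lemma}\label{quant}
Let $D,N\ge1$ be integers and $x>0$. Set $r=D/N$, $u=x/N$, $E=e^{4u}$ and $q=r\bar F_{D,N}^{-1}(e^{-x})$. Then
\begin{itemize}
\item[(i)] $q\le\frac32(1+E)(r+u)$,
\item[(ii)] $1+2q\le(E\vee5)(1+2r)$,
\item[(iii)] $\sqrt{1+q}\le\sqrt{1+r}+\sqrt{u(q+1/2)}$.
\end{itemize}
\end{lemma}

We recall the constants used by \citet{Rohart}. With $L_t=\log(1/\alpha_{k,t})$, $L=\log(2/\gamma)$, $m_t=2e^{4L_t/N}$ and $K_t(w)=1+2\sqrt{w/N}+2m_tw/N$, they are
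\begin{align*}
C_1(k,t)&=2.5\,\big(1+(K_t(L_t)\vee m_t)\big)\frac{D+L_t}{N},\\
C_2(k,t)&=2.5\sqrt{1+K_t^2(L)}\,\big(1+\sqrt r\big),\\
C_3(k,t)&=2.5\,\Big[\frac{m_tK_t(L)}2\vee5\Big](1+2r).
\end{align*}

\begin{theorem}[Theorem 2.1 of \citealp{Rohart}]\label{main}
Assume model \eqref{model} with $J=\{1,\dots,k_0\}$, and let the levels follow P1 or P2. Then $\PP_\mu(\hat k>k_0)\le\alpha$. Suppose moreover that every $1\le k<k_0$ satisfies

\noindent $(R_k)$: there is $t\in\mathcal T_k$ such that
\[
\|\Pi_{S_{k,t}}\mu\|^2\ge C_1(k,t)\|\Pi_{W_{k,t}}\mu\|^2+\sigma^2\left[C_2(k,t)\sqrt{D\log\frac{2k_0}{\alpha_{k,t}\gamma}}+C_3(k,t)\log\frac{2k_0}{\alpha_{k,t}\gamma}\right].
\]
Then $\PP_\mu(\hat k<k_0)\le\gamma$, and therefore $\PP_\mu(\hat k\ne k_0)\le\alpha+\gamma$.
\end{theorem}

\noindent\textbf{Comments}
\begin{enumerate}
\item The proof uses nothing about $K_t$ except $K_t\ge1$, so $K_t$ may be replaced by $1$ in all three constants. This also closes a small gap in the original deduction. Applying the power theorem with error $\gamma/k_0$ produces $L=\log(2k_0/\gamma)$, whereas the statement has $L=\log(2/\gamma)$.
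\item The conclusion holds under the weaker condition that, for each $k<k_0$, some $t$ satisfies \eqref{sep} with $S=S_{k,t}$, $W=W_{k,t}$, $q=q_{k,t}$ and $z=\log(k_0/(\alpha_{k,t}\gamma))$. This version needs only Lemma \ref{prod} and a union bound.
\end{enumerate}

\subsection{The high-dimensional case}\label{high}

For $p\ge n$, \citet[Section 2.2]{Rohart} builds $V_k$ and $S_{k,t}$ by skipping the columns that do not increase the dimension, and restricts $k$ and $t$ so that $N\ge1$. Our proof only requires that these spaces be deterministic and orthogonal, and that $\mu\in V_{k_0}$. It therefore applies unchanged when $X_1,\dots,X_{k_0}$ are linearly independent and $H_{k_0}$ is among the hypotheses tested.

\section{Non-ordered variable selection}\label{nonord}

\subsection{The procedures with known and unknown variance}

The set $J$ is now arbitrary. A first step, which may use $Y$, arranges the indices as $(1)=1,(2),\dots,(p)$, for instance by increasing p-values in the full model. Let
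\[
A_{k_0}=\big\{\{(1),\dots,(k_0)\}=J\big\},\qquad \delta=\PP_\mu(A_{k_0}^c).
\]
For disjoint index sets $K$ and $I$, let $V_K=\spn(X_j,\,j\in K)$ and $S_{K,I}=V_{K\cup I}\cap V_K^\perp$. Up to deterministic factors, Rohart's procedures `A' (known variance) and `B' (unknown variance) use respectively the statistics
\[
G_{K,I}(Y)=\frac{\|\Pi_{S_{K,I}}Y\|^2}{\sigma^2}\qquad\text{and}\qquad G_{K,I}(Y)=\frac{\|\Pi_{S_{K,I}}Y\|^2}{\|\Pi_{V_{K\cup I}^\perp}Y\|^2}.
\]
Step $k$ rejects if $G_{K,I}(Y)>c_{K,t}$ for some $t\in\mathcal T_k$, where $K=\{(1),\dots,(k)\}$ and $I=\{(k+1),\dots,(k+2^t)\}$. With $\hat k$ the first step that accepts, or $p$ if there is none, the estimator is $\hat J=\{(1),\dots,(\hat k)\}$.

The critical values are computed from reference variables $Z_{K,t}$, with tail functions $\bar Z_{K,t}$. Namely $c_{K,t}=\inf\{c:\bar Z_{K,t}(c)\le\alpha_K\}$, where $\alpha_K$ is the $\alpha$-quantile of $\min_t\bar Z_{K,t}(Z_{K,t})$. Let $\epsilon'\sim\mathcal N_n(0,\sigma^2I_n)$. We consider two choices.
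\begin{itemize}
\item \emph{Greedy calibration}: $Z_{K,t}=G_{K,I_t}(\epsilon')$, where $I_t$ consists of the first $2^t$ indices that forward selection on $\epsilon'$ adds to $K$. This is Rohart's choice (his rules P3 and P5).
\item \emph{Exhaustive calibration}: $Z_{K,t}=\max\{G_{K,I}(\epsilon'):I\cap K=\emptyset,\ |I|=2^t\}$.
\end{itemize}

Theorems 3.2 and 3.6 of \citet{Rohart} assert that $\PP_\mu(\hat J\ne J)\le\alpha+\gamma+\delta$ for the greedy calibration, under conditions $(R_{2,k})$ and $(R_{3,k})$ which we now recall. For $D=2^t\le k_0-k$, put
\begin{gather*}
\lambda=\log\frac{e(p-k)}D,\qquad \ell=\log\frac{|\mathcal T_k|}\alpha,\qquad \ell_1=\ell+\log\frac{k_0}\gamma,\qquad \ell_2=\log\frac{2k_0}\gamma,\\
\Lambda=2(1+2r)e^{4(D\lambda+\ell)/N},\\
A(k,t)=D\big[2+r+(2\sqrt{1+r}+\Lambda)\lambda\big]+(1+\Lambda)\log\frac{\log_2(p-k)+1}\alpha .
\end{gather*}
The two conditions ask that, for some such $t$, respectively
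\begin{align}
\frac\Delta{2\sigma^2}&\ge D(2+4\lambda+4\nu)+2\sqrt{2D\ell_1}+2\ell_1,\label{RA}\\
\frac\Delta2&\ge\frac{A(k,t)}N\big[\|\mu\|^2+\sigma^2(2n+3\ell_2)\big]+\sigma^2\big[D(2+4\nu)+3\ell_2\big],\label{RB}
\end{align}
where
\begin{equation}\label{old}
\Delta=\min\{\|\Pi_{V_I}\mu\|^2:I\subset J,\ |I|=D\},\qquad \nu=\log(ek_0/D).
\end{equation}
These two theorems cannot be proved in their stated generality.

\begin{remark}\label{false}
Let $2\alpha+\gamma<1$. For each of the procedures `A' and `B', the bound $\alpha+\gamma+\delta$ can fail for two separate reasons.
\begin{itemize}
\item[(a)] There are models with $p=k_0=2$ and $\delta=0$ which satisfy \eqref{RA} and \eqref{RB} with the values \eqref{old}, and in which $\PP_\mu(\hat J\ne J)$ is arbitrarily close to $1-\alpha$, for either calibration.
\item[(b)] There are models with $J=\{1\}$, so that $\delta=0$ and no condition is imposed, in which $\PP_\mu(\hat J\ne J)$ is arbitrarily close to $1$ for the p-value ordering and the greedy calibration.
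\end{itemize}
\end{remark}

\subsection{The corrected bounds}

To repair (a), we measure the signal on the spaces that the tests really use. Let $\mathcal S_{k,t}$ be the set of distinct spaces $S_{K,I}$ with $1\in K\subset J$, $|K|=k$, $I\subset J\setminus K$ and $|I|=D$. We replace \eqref{old} by
\begin{equation}\label{new}
\Delta=\min_{S\in\mathcal S_{k,t}}\|\Pi_S\mu\|^2,\qquad \nu=\log\frac{ek_0}D\ \vee\ \frac{\log|\mathcal S_{k,t}|}D .
\end{equation}
To repair (b), we use the exhaustive calibration. We assume $1\in J$, since otherwise $\delta=1$.

\begin{theorem}\label{second}
Suppose that for every $1\le k<k_0$ some $t$ with $2^t\le k_0-k$ satisfies \eqref{RA} (procedure `A') or \eqref{RB} (procedure `B'), with the values \eqref{new}. Then, for any ordering and either calibration,
\[
\PP_\mu\big(\{\hat k<k_0\}\cap A_{k_0}\big)\le\gamma .
\]
With the exhaustive calibration, $\PP_\mu(\hat J\ne J)\le\alpha+\gamma+\delta$.
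\end{theorem}

\begin{corollary}\label{orth}
If $X_1,\dots,X_p$ are orthogonal, Theorems 3.2 and 3.6 of \citet{Rohart} hold as stated, that is, with the greedy calibration and the values \eqref{old}.
\end{corollary}

\section{Conclusion}

The error bound for ordered variable selection follows at full strength from the Gaussian Laplace transform and Markov's inequality, once the two errors of a Fisher test are multiplied. The same Laplace transform handles non-ordered variables. In that case the original bounds hold for orthogonal designs, while general designs require a change in both the signal condition and the calibration.

\appendix
\section{Proofs}\label{proofs}

After dividing $Y$ by $\sigma$, we may assume $\sigma=1$. For a subspace $S$ of dimension $d$ and $s>-1$, completing the square in each coordinate gives
\begin{equation}\label{laplace}
\mathbb E_\mu\exp\Big(-\frac s2\|\Pi_SY\|^2\Big)=(1+s)^{-d/2}\exp\Big(-\frac{s\|\Pi_S\mu\|^2}{2(1+s)}\Big).
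\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{prod}}]
Let $a=\|\Pi_S\mu\|^2$, $b=\|\Pi_W\mu\|^2$ and $Q=\|\Pi_SY\|^2-q\|\Pi_WY\|^2$. The two projections of $Y$ are independent. By \eqref{laplace} and Markov's inequality, for $0<s<1$ and $0<v<1/q$,
\begin{align}
\PP_0(\Omega)&\le\mathbb E_0\,e^{sQ/2}=(1-s)^{-D/2}(1+sq)^{-N/2},\label{one}\\
\PP_\mu(\Omega^c)&\le\mathbb E_\mu e^{-vQ/2}=(1+v)^{-D/2}(1-vq)^{-N/2}\exp\Big(\frac{vqb}{2(1-vq)}-\frac{va}{2(1+v)}\Big).\label{two}
\end{align}
For $h>0$, take $s=1/(1+h)$ and $v=1/(1+h+q)$, and put $T=2+h+q$. Then
\[
(1+sq)(1-vq)=1,\qquad \frac1{(1-s)(1+v)}=1+\frac{1+q}{hT}.
\]
So $N$ disappears from the product of \eqref{one} and \eqref{two}. Using $\log(1+w)\le w$, we get
\[
2T\log\big(\PP_0(\Omega)\PP_\mu(\Omega^c)\big)\le\frac{(1+q)D}h+\frac T{1+h}\,qb-a .
\]
Choose $h=\frac23q+\sqrt{(1+q)D/(2z)}$. Then
\[
\frac T{1+h}=1+\frac{1+q}{1+h}\le\frac52,\qquad \frac{(1+q)D}h+2Tz\le\sqrt{8(1+q)Dz}+\big(4+\tfrac{10}3q\big)z .
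\]
By \eqref{sep}, it follows that $2T\log\big(\PP_0(\Omega)\PP_\mu(\Omega^c)\big)\le-2Tz$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{quant}}]
For this $q$ we have $\PP_0(\Omega)=e^{-x}$, so \eqref{one} reads
\begin{equation}\label{null}
\log(1+sq)+r\log(1-s)\le2u,\qquad 0<s<1 .
\end{equation}
Take $s=u/(r+u)$. Then $-r\log(1-s)=r\log(1+u/r)\le u$, so $sq\le e^{3u}-1$. By convexity of the exponential, $e^{3u}-1\le\frac{3u}2(1+e^{3u})$. This gives (i).

Claims (ii) and (iii) are trivial if $q\le r$. Otherwise let $\rho=(1+2q)/(1+2r)>1$ and take $s=(q-r)/(q(1+r))$ in \eqref{null}:
\begin{align*}
2u\ge(1+r)\log\frac{1+q}{1+r}-r\log\frac qr&=\int_r^q\frac{w-r}{w(1+w)}\,dw\\
&\ge\int_r^q\frac{w-r}{(w+1/2)^2}\,dw=\log\rho-1+\frac1\rho .
\end{align*}
For $\rho\ge5$ we have $1-1/\rho\le\frac12\log\rho$: this holds at $5$ because $\log5>1.6$, and the right side has the larger derivative beyond $5$. Hence $\rho\le5$ or $\log\rho\le4u$, which is (ii).

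Let $\xi=1-\rho^{-1/2}$. Then $\log\rho=-2\log(1-\xi)\ge2\xi+\xi^2$ and $1/\rho-1=-2\xi+\xi^2$, so $\xi^2\le u$. By concavity of the square root,
\[
\sqrt{1+q}-\sqrt{1+r}\le\sqrt{q+1/2}-\sqrt{r+1/2}=\xi\sqrt{q+1/2},
\]
and (iii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The event $\hat k>k_0$ requires that $k_0<p$ and that $H_{k_0}$ be rejected. As $\mu\in V_{k_0}$, the statistics of that test have the same joint law under $\PP_\mu$ and $\PP_0$. The rejection probability is thus at most $\alpha$, by the definition of P1 or by a union bound for P2.

Fix $k<k_0$ and let $t$ be given by $(R_k)$. Set $q=q_{k,t}$, $x=L_t$ and $z=\log(k_0/(\alpha_{k,t}\gamma))\ge x$, with $u$ and $E$ as in Lemma \ref{quant}. Note that $m_t=2E$ and $K_t\ge1$. We check \eqref{sep}. By (i),
\[
\tfrac52q\le\tfrac52(1+2E)(r+u)\le C_1(k,t).
\]
By (iii), the relation $uD=rx\le rz$ and the arithmetic-geometric mean inequality,
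\[
\sqrt{8(1+q)Dz}\le\sqrt{8(1+r)Dz}+z\sqrt{8r(q+1/2)}\le C_2(k,t)\sqrt{Dz}+\big(3r+\tfrac23q+\tfrac13\big)z .
\]
After adding $(4+\frac{10}3q)z$, the coefficient of $z$ is, by (ii),
\[
\tfrac{13}3+4q+3r\le2(1+2q)+\tfrac52(1+2r)\le\tfrac52(E\vee5)(1+2r)\le C_3(k,t).
\]
So $(R_k)$ implies \eqref{sep}, and Lemma \ref{prod} gives
\[
\alpha_{k,t}\,\PP_\mu(H_k\text{ is accepted})\le e^{-z}=\alpha_{k,t}\,\gamma/k_0 .
\]
Dividing by $\alpha_{k,t}$ and summing over $k<k_0$ yields $\PP_\mu(\hat k<k_0)\le\gamma$.
\end{proof}

The main result is now proved. The remaining proofs concern Section \ref{nonord}. They use two properties shared by both calibrations:
\begin{equation}\label{calib}
\PP(\exists t\in\mathcal T_k:\ Z_{K,t}>c_{K,t})\le\alpha,\qquad \alpha_K\ge\alpha/|\mathcal T_k| .
\end{equation}
Indeed, $Z_{K,t}$ always equals one of finitely many atomless variables, so it is atomless and $\bar Z_{K,t}(Z_{K,t})$ is uniform. Hence $\alpha=\PP(\min_t\bar Z_{K,t}(Z_{K,t})\le\alpha_K)\le|\mathcal T_k|\alpha_K$, which gives both properties.

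\begin{proof}[\textbf{Proof of Remark \ref{false}}]
Rescaling a column changes neither the spaces nor the p-values, so we may normalize the columns freely. We take $\|X_1\|=1$.

(a) Let $f$ be a unit vector orthogonal to $X_1$. For $c\ge1$ let
\[
\theta=c^{-2},\qquad X_2=X_1\cos\theta+f\sin\theta,\qquad \mu=c(X_1+X_2).
\]
There is only one ordering, so $\delta=0$. For $k=1$ and $t=0$, \eqref{old} gives $\Delta=\frac12(1+\cos\theta)\|\mu\|^2\ge\frac12\|\mu\|^2$. Since $A(1,0)$ stays bounded as $n\to\infty$, we can fix $n$ with $A(1,0)/N<1/4$. Then \eqref{RA} and \eqref{RB} hold for all large $c$. The only test performed has size $\alpha$, does not depend on $c$, and is a function of $\Pi_{X_1^\perp}Y$. The mean of this vector is $cf\sin\theta$, which tends to $0$ as $c\to\infty$. Hence $\PP_\mu(\hat J=\{1\})\to1-\alpha$.

(b) Let $p=2m+1$, $n=2m+3$ and $\mu=X_1$. Complete $X_1$ to an orthonormal basis with vectors $e_0,e_1,f_1,\dots,f_m,g_1,\dots,g_m$. The other $2m$ columns are
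\[
X_{i,\pm}=b_i\pm\eta^3f_i,\qquad b_i=e_0+\eta\,i\,e_1+\eta^2g_i,\qquad 1\le i\le m .
\]
We show that the test with $k=1$ and $t=1$ rejects with probability close to $1$, if $m$ is large and then $\eta>0$ is small. Its statistic is a fixed increasing function of $\Gamma_I(y)=\|\Pi_{V_I}y\|^2/\omega(y)$, where $\omega=1$ for `A' and $\omega(y)=\|\Pi_{X_1^\perp}y\|^2/(n-1)$ for `B'. We work with $\Gamma$.

\emph{The critical value.} As $\eta\to0$,
\[
\frac{\langle\epsilon',X_{i,\pm}\rangle^2}{\|X_{i,\pm}\|^2}=\langle\epsilon',e_0\rangle^2+2\eta\,i\,\langle\epsilon',e_0\rangle\langle\epsilon',e_1\rangle+O(\eta^2).
\]
So almost surely, for small $\eta$, forward selection starts with a column having $i\in\{1,m\}$. The plane spanned by this column and any other $X_{j,\pm}$ tends to $\spn(e_0,f_i)$ or to $\spn(e_0,e_1)$. Both limits lie in $\spn(e_0,e_1,f_1,f_m)$. By Fatou's lemma,
\[
\limsup_{\eta\to0}\PP\big(\Gamma_{I_1}(\epsilon')>\log m\big)\le\PP\big(\chi^2_4\ge\tfrac12\log m\big)+\PP\big(\omega(\epsilon')<\tfrac12\big)=O(m^{-1/4}\log m).
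\]
For large $m$ this is below $\alpha/|\mathcal T_1|$, as $|\mathcal T_1|\le2+\log_2m$. By \eqref{calib}, the critical value for $\Gamma$ is then at most $\log m$ for small $\eta$.

\emph{The statistic.} The least squares coefficient of $X_{i,\pm}$ is $\langle\epsilon,w_{i,\pm}\rangle$, with the dual vector $w_{i,\pm}=\frac12(\eta^{-2}\Pi_{\spn(b_1,\dots,b_m)}g_i\pm\eta^{-3}f_i)$. Increasing p-values correspond to decreasing values of $|\langle\epsilon,w_{i,\pm}\rangle|/\|w_{i,\pm}\|$, and this ratio tends to $|\langle\epsilon,f_i\rangle|$. So almost surely, for small $\eta$, the set $I=\{(2),(3)\}$ is the pair of columns whose index $i$ maximizes $|\langle\epsilon,f_i\rangle|$, and $f_i\in V_I$. Therefore
\[
\liminf_{\eta\to0}\PP_\mu\big(\Gamma_I(Y)>\log m\big)\ge\PP\Big(\max_{i\le m}\langle\epsilon,f_i\rangle^2>\omega(\epsilon)\log m\Big).
\]
The right side tends to $1$ as $m\to\infty$, because $\max_i\langle\epsilon,f_i\rangle^2/\log m\to2$ and $\omega(\epsilon)\to1$ in probability.
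\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{second}}]
Fix $k<k_0$ and the corresponding $t$. Set $x=D\lambda+\ell\ge D$ and $y=D\nu+\log(k_0/\gamma)$. Let $q$ be the upper $e^{-x}$-quantile of the common law of the variables $G_{K,I}(\epsilon')$ with $|K|=k$ and $|I|=D$. For each $K$ there are $\binom{p-k}D\le e^{D\lambda}$ sets $I$. Thus $\PP(Z_{K,t}>q)\le e^{-\ell}\le\alpha_K$ by \eqref{calib}, and $c_{K,t}\le q$.

Consequently, if $A_{k_0}$ occurs and step $k$ accepts, some $S\in\mathcal S_{k,t}$ satisfies
\begin{equation}\label{bad}
\|\Pi_SY\|^2\le q\quad\text{for `A'},\qquad\qquad\|\Pi_SY\|^2\le q\|\Pi_{S^\perp}Y\|^2\quad\text{for `B'}.
\end{equation}
We show that \eqref{bad} has probability at most $e^{-y}$ for each fixed $S$.

\emph{Procedure `A'.} For $0<s<1$, \eqref{laplace} and Markov's inequality give $e^{-x}\le e^{-sq/2}(1-s)^{-D/2}$, so $q\le2x/s+D/(1-s)$. Minimizing over $s$ and using $2\sqrt{2\lambda}\le1+2\lambda$, we obtain
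\[
q\le(\sqrt D+\sqrt{2x})^2\le D(2+4\lambda)+2\sqrt{2D\ell}+2\ell .
\]
Thus \eqref{RA} implies $\Delta/2\ge q+2y$. By \eqref{laplace} with $s=1$, the probability of \eqref{bad} is at most $e^{q/2-\Delta/4}\le e^{-y}$.

\emph{Procedure `B'.} In the notation of Lemma \ref{quant}, $\Lambda=2(1+2r)E$ and $4Erx=4EuD\ge(E-1)D$. Using $\lambda\ge1$, then $x\ge D$, then (i), we get
\[
A(k,t)\ge3D+(1+\Lambda)x\ge(2+E)D+(1+2E)x\ge\tfrac32(1+E)(D+x)\ge Nq .
\]
Thus \eqref{RB} implies $\Delta/2\ge q(\|\mu\|^2+n)+3y$. Since $\Delta\le\|\mu\|^2$, this forces $q\le1/2$. Apply \eqref{two} with $W=S^\perp$, of dimension at most $n$, and $v=1/(1+2q)$. As $-\log(1-vq)\le vq/(1-vq)=q/(1+q)$, the probability of \eqref{bad} is at most
\[
\exp\Big(\frac{q(\|\mu\|^2+n)-\Delta/2}{2(1+q)}\Big)\le e^{-y}.
\]

In both cases $|\mathcal S_{k,t}|e^{-y}\le\gamma/k_0$, and summing over $k<k_0$ proves the first claim.

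Finally, $G_{J,I}(Y)=G_{J,I}(\epsilon)$ for every $I$ disjoint from $J$, because $\mu\in V_J$. On $A_{k_0}$, the event $\hat k>k_0$ therefore implies that $\max_{|I|=2^t}G_{J,I}(\epsilon)>c_{J,t}$ for some $t$. With the exhaustive calibration this has probability at most $\alpha$ by \eqref{calib}. On $A_{k_0}\cap\{\hat k=k_0\}$ we have $\hat J=J$, and the second claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{orth}}]
For orthogonal columns, $S_{K,I}=V_I$. Hence $|\mathcal S_{k,t}|\le\binom{k_0}D\le(ek_0/D)^D$, so passing from \eqref{old} to \eqref{new} leaves $\nu$ unchanged and does not decrease $\Delta$. Moreover, for fixed $K$ and $\epsilon'$, both statistics $G_{K,I}(\epsilon')$ are increasing functions of $\sum_{j\in I}\langle\epsilon',X_j\rangle^2/\|X_j\|^2$. Forward selection maximizes this sum among sets of a given size. The two calibrations therefore coincide, and Theorem \ref{second} applies.
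\end{proof}

\end{document}
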